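# A Short Proof of the Local Convergence of the Semismooth Newton Method in Weighted ℓ¹-Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Muoi proved that the semismooth Newton method for weighted ℓ¹-regularization in a Hilbert space converges locally with superlinear rate. In their setting the basis is orthonormal, the weights are bounded away from zero, and the smooth term has a Lipschitz continuous Hessian whose finite principal blocks have bounded inverses near the solution. We give a short, self-contained proof of this theorem, which also yields the quadratic rate. It uses no Newton differentiability, no chain rule, no estimate for the inverse of the Newton operator and no general convergence theorem. The main step is that a certain vector tends to zero but cannot have small nonzero coefficients, and therefore vanishes.

Under the same assumptions, the argument gives local linear convergence of the semismooth quasi-Newton method for sufficiently accurate Hessian approximations. For Broyden's update with sufficiently accurate initial data, it gives the superlinear rate, also in infinite dimensions.

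**Keywords:** Sparsity Regularization, Semismooth Newton Method, Semismooth Quasi-Newton Method, Active Set, Local Convergence.

## 1 Introduction

This paper is concerned with the problem

$$\min_{u\in\mathcal H}\ F(u)+\sum_{k\in\Lambda}\omega_k|u_k|,\qquad u_k:=\langle u,\varphi_k\rangle. \tag{1}$$

Here $\{\varphi_k\}_{k\in\Lambda}$ is an orthonormal basis of a real Hilbert space $\mathcal H$, the weights satisfy $\omega_k\ge\omega_{min}>0$, and $F$ is smooth and possibly nonconvex. The standard example is the sparsity regularization of an ill-posed equation $K(u)=f$ with noisy data $f^\delta$, where $F(u)=\frac12\|K(u)-f^\delta\|^2$; see [3] for linear $K$.

For linear $K$, Griesse and Lorenz [6] applied the semismooth Newton method to the optimality condition of (1) and proved local superlinear convergence. Maass and Muoi extended this result to general $F$ in [10, Theorem 3.1], and they also studied quasi-Newton variants. See [12] for the subsequent journal article; our theorem numbers refer to the report [10]. The proofs in [6, 10] have five steps:

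- (a) Newton differentiability of the soft shrinkage operator;
- (b) a chain rule for generalized derivatives;
- (c) a tail estimate confining the active sets to one finite set;
- (d) a uniform bound for the inverse of the full Newton operator;
- (e) a general convergence theorem, such as [8, Theorem 1.1].

A textbook account of the approach through Newton derivatives is given in [2].

More direct arguments are known in finite dimensions. Kojima and Shindo [9] proved quadratic convergence for piecewise smooth systems, using the fact that each of the finitely many pieces met near a solution vanishes at that solution. This principle replaces (a) and (b). To apply it to (1), one still has to reduce to finitely many pieces, as in (c), and carry out the Newton analysis of each piece in $\mathcal H$. Local convergence in one step was proved by Fischer and Kanzow [5] for linear complementarity problems. Fan, Jiao and Lu [4, Theorem 2] proved it for ℓ¹-regularized least squares by comparing index sets; see also [6, Remark 3.14]. Hans and Raasch [7] obtained the quadratic rate for a globalized variant with strictly convex $F$ on $\mathbb R^n$.

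Our aim is to prove [10, Theorem 3.1] in full generality from two facts only: the coefficients of a vector are square summable, and Taylor's formula holds. The assumptions are a Lipschitz continuous $F''$ and locally bounded inverses of its finite principal blocks (Assumption 3.1).

The idea that the equations selected near a solution hold exactly at that solution is not ours; it underlies [4, 5, 9] and [6, Proposition 3.3]. The simplification lies in how it is proved and used. First, we obtain it from one limit argument, which needs neither a case analysis at the thresholds nor a prior reduction to finitely many pieces. This replaces (a) and (b), and (c) is a by-product. Second, the new error is then exactly the inverse of the active block of $F''$ applied to the active part of a Taylor remainder. This makes (d) and (e) unnecessary.

Section 2 contains the notation and the only lemma. Section 3 completes the proof of the main theorem. In Sections 4 and 5 we apply the same computation to the quasi-Newton method and to Broyden's update.

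## 2 Auxiliary results

We regard $F'(u)$ as an element of $\mathcal H$ and $F''(u)$ as a bounded operator on $\mathcal H$. The open ball with center $u^*$ and radius $r$ is denoted by $B_r(u^*)$. Fix $\beta>0$. The soft shrinkage operator is given by

$$\mathbb S_{\beta w}(z)_k=\operatorname{sgn}(z_k)\max\{0,|z_k|-\beta\omega_k\}.$$

It is nonexpansive in each coefficient, and hence on $\mathcal H$. The methods of [10] solve the optimality condition of (1) in the form

$$D(u):=u-\mathbb S_{\beta w}\big(u-\beta F'(u)\big)=0. \tag{2}$$

**Definition 2.1** *The active and inactive sets at $u$ are*

$$\mathbb A(u)=\{k\in\Lambda:|u_k-\beta F'(u)_k|>\beta\omega_k\},\qquad \mathbb I(u)=\Lambda\setminus\mathbb A(u).$$

*For $\mathbb A\subset\Lambda$, let $\mathcal H_{\mathbb A}$ be the closed span of $\{\varphi_k\}_{k\in\mathbb A}$ and $P_{\mathbb A}$ the orthogonal projection onto it. For a bounded operator $C$, the block $C_{\mathbb{AA}}:\mathcal H_{\mathbb A}\to\mathcal H_{\mathbb A}$ is the restriction of $P_{\mathbb A}C$. When $u$ is understood, we write $P=P_{\mathbb A(u)}$ and $Q=I-P$.*

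The block belonging to $\mathbb A=\emptyset$ counts as invertible. Since coefficients are square summable and $\omega_k\ge\omega_{min}$, every active set is finite. By the definition of $\mathbb S_{\beta w}$,

$$D(u)_k=\begin{cases}\beta\big(F'(u)_k\pm\omega_k\big), & k\in\mathbb A(u),\\ u_k, & k\in\mathbb I(u),\end{cases} \tag{3}$$

where the sign is that of $u_k-\beta F'(u)_k$. For a solution $u^*$ of (2), we set

$$\mathbb E=\{k\in\Lambda:|F'(u^*)_k|=\omega_k\}.$$

This set is finite for the same reason.

**Lemma 2.1** *Let $D(u^*)=0$, and let $F'$ exist near $u^*$ and be continuous at $u^*$. Then every $u$ sufficiently close to $u^*$ satisfies $\mathbb A(u)\subset\mathbb E$ and*

$$D(u)=Q(u-u^*)+\beta P\big(F'(u)-F'(u^*)\big). \tag{4}$$

*Proof.* Let $d(u)$ be the left side of (4) minus the right side. Both sides tend to zero as $u\to u^*$, so $d(u)\to0$. By (3),

$$d(u)_k=\begin{cases}\beta\big(F'(u^*)_k\pm\omega_k\big), & k\in\mathbb A(u),\\ u^*_k, & k\in\mathbb I(u).\end{cases} \tag{5}$$

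For all but finitely many $k$, we have $u_k^*=D(u^*)_k=0$ and $|F'(u^*)_k|\le\omega_{min}/2$. Hence the nonzero numbers among $u_k^*$ and $\beta(F'(u^*)_k\pm\omega_k)$, $k\in\Lambda$, have modulus at least some $\eta>0$, which does not depend on $u$. As soon as $\|d(u)\|<\eta$, we therefore have $d(u)=0$. This is (4), and by (5) it implies $\mathbb A(u)\subset\mathbb E$. ■

## 3 Semismooth Newton Method (SSN)

The method of [10, (10) and (11)] is the iteration

$$u^{n+1}=u^n-D'(u^n)^{-1}D(u^n),\qquad D'(u):=Q+\beta PF''(u). \tag{6}$$

For us, $D'(u)$ is only a name for this operator.

**Assumption 3.1** *Let $U\subset\mathcal H$ be open.*

1) *There is $u^*\in U$ with $D(u^*)=0$.*

2) *$F$ is twice Fréchet differentiable in $U$, and $F''$ is Lipschitz continuous there with a constant $L>0$.*

3) *For each finite $\mathbb A\subset\Lambda$, the inverse of $F''(u)_{\mathbb{AA}}$ exists and is uniformly bounded for $u$ in some ball around $u^*$.*

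**Remark 3.1** This is [10, Assumption 3.1] without the requirement that $F'$ be Lipschitz continuous. The ball and the bound in 3) may depend on $\mathbb A$. Thus the next theorem contains [10, Theorem 3.1].

**Theorem 3.1** *Under Assumption 3.1, there are $r,\kappa>0$ such that for every $u^0\in B_r(u^*)$ the iteration (6) is well defined and*

$$\|u^{n+1}-u^*\|\le\frac{\kappa L}{2}\|u^n-u^*\|^2\le\frac12\|u^n-u^*\|\qquad\text{for all }n\ge0.$$

*In particular, the iterates remain in $B_r(u^*)$ and converge to $u^*$ quadratically, hence superlinearly.*

*Proof.* Since $\mathbb E$ has finitely many subsets, there are $r,\kappa>0$ with $B_r(u^*)\subset U$ and

$$\big\|(F''(u)_{\mathbb{AA}})^{-1}\big\|\le\kappa\qquad\text{for all }\mathbb A\subset\mathbb E,\ u\in B_r(u^*). \tag{7}$$

Decrease $r$ so that $\kappa Lr\le1$ and Lemma 2.1 applies in $B_r(u^*)$.

Let $u\in B_r(u^*)$ and $\mathbb A=\mathbb A(u)\subset\mathbb E$. The operator $D'(u)$ is block triangular with diagonal blocks $\beta F''(u)_{\mathbb{AA}}$ and the identity, so it is invertible. By (4), the next iterate $u^+$ satisfies

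$$D'(u)(u^+-u^*)=D'(u)(u-u^*)-D(u)=\beta PR(u), \tag{8}$$

where

$$R(u):=F'(u^*)-F'(u)-F''(u)(u^*-u).$$

Applying $Q$ to (8) gives $Q(u^+-u^*)=0$. Thus (8) reads

$$F''(u)_{\mathbb{AA}}(u^+-u^*)=PR(u).$$

Taylor's formula gives $\|R(u)\|\le\frac L2\|u-u^*\|^2$, so by (7)

$$\|u^+-u^*\|\le\frac{\kappa L}{2}\|u-u^*\|^2\le\frac12\|u-u^*\|.$$

Hence $u^+\in B_r(u^*)$, and the theorem follows by induction. ■

**Remark 3.2**

1. Neither convexity nor strict complementarity is used. The set $\mathbb E$ may be larger than the support of $u^*$, and the active sets are not required to become constant.
2. Taking a maximum over finitely many blocks, as in (7), is the one step retained from [6, Corollary 3.12] and [10]. The off-diagonal block of $F''$ is never estimated, and $\beta$ cancels from the error equation.

## 4 Semismooth quasi-Newton Method (SSQN)

We now replace $F''(u^n)$ by a bounded operator $C^n$. With $\mathbb A$, $P$ and $Q$ taken at $u^n$, the iteration becomes

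$$u^{n+1}=u^n-(Q+\beta PC^n)^{-1}D(u^n). \tag{9}$$

We write $e^n=u^n-u^*$. The following two theorems describe a single step. If $\|e^0\|\le\epsilon$ and their conditions on $C^n$ hold at every step, induction shows that (9) is well defined and converges linearly to $u^*$.

**Theorem 4.1** *Let $D(u^*)=0$, and let $F$ be twice Fréchet differentiable near $u^*$ with $F''$ continuous at $u^*$. Let $\gamma,\Delta>0$ and $\gamma\Delta<q<1$. Then there is $\epsilon>0$ with the following property. If $C^n_{\mathbb{AA}}$ is invertible and*

$$\|e^n\|\le\epsilon,\qquad\|(C^n_{\mathbb{AA}})^{-1}\|\le\gamma,\qquad\|C^n-F''(u^n)\|\le\Delta,$$

*then $u^{n+1}$ is well defined, $e^{n+1}\in\mathcal H_{\mathbb A}\subset\mathcal H_{\mathbb E}$, and $\|e^{n+1}\|\le q\|e^n\|$.*

*Proof.* The assumptions on $F$ give $R(u)=o(\|u-u^*\|)$. Choose $\epsilon$ so that, for $\|u-u^*\|\le\epsilon$, Lemma 2.1 applies and $\gamma\|R(u)\|\le(q-\gamma\Delta)\|u-u^*\|$. The block triangular operator $Q+\beta PC^n$ is invertible, and (4) gives

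$$(Q+\beta PC^n)e^{n+1}=\beta P\big[R(u^n)+(C^n-F''(u^n))e^n\big].$$

Hence $Qe^{n+1}=0$, and the left side equals $\beta C^n_{\mathbb{AA}}e^{n+1}$. It follows that

$$\|e^{n+1}\|\le\gamma\big(\|R(u^n)\|+\Delta\|e^n\|\big)\le q\|e^n\|.\qquad ■$$

**Remark 4.1** Theorem 4.1 is an amended form of [10, Theorem 4.1]. We assume continuity of $F''$ at $u^*$, which is not listed there, although the Newton differentiability used in its proof is established in [10] for Lipschitz continuous $F''$. We also assume a bound for the inverse of the active block, whereas [10] assumes one for the inverse of the whole operator.

The latter assumption is not sufficient. Take $\mathcal H=\mathbb R^2$, $\beta=\omega_1=\omega_2=1$ and $F(u)=(u_1-1)u_2-u_1$. At $u^*=(1,0)$ we have $u^*-F'(u^*)=(2,0)$, so $D(u^*)=0$ and $\mathbb A(u)=\{1\}$ near $u^*$. Then

$$C=F''=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ is invertible, but }\ Q+PC=\begin{pmatrix}0&1\\0&1\end{pmatrix}\ \text{ is singular.}$$

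The next result gives [10, Theorem 4.2] without any additional hypothesis.

**Theorem 4.2** *Let Assumption 3.1 hold, take $r,\kappa$ from the proof of Theorem 3.1, and set $\Delta=1/(4\kappa)$. There is $\epsilon\in(0,r)$ such that, if $\|e^n\|\le\epsilon$ and $\|C^n-F''(u^n)\|\le\Delta$, then $u^{n+1}$ is well defined, $e^{n+1}\in\mathcal H_{\mathbb A}\subset\mathcal H_{\mathbb E}$, and $\|e^{n+1}\|\le\frac12\|e^n\|$.*

*Proof.* For $u^n\in B_r(u^*)$ and $h\in\mathcal H_{\mathbb A}$, (7) gives

$$\|C^n_{\mathbb{AA}}h\|\ge(\kappa^{-1}-\Delta)\|h\|=\frac{3}{4\kappa}\|h\|.$$

Since $\mathbb A$ is finite, $C^n_{\mathbb{AA}}$ is invertible. Apply Theorem 4.1 with $\gamma=4\kappa/3$ and $q=\frac12$, noting that $\gamma\Delta=\frac13$. ■

## 5 A specific case of SSQN: Broyden's Method

Write $(y\otimes p)h=\langle p,h\rangle y$. In [10, Algorithm 5.1], the iteration (9) is combined with the update

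$$C^{n+1}=C^n+\frac{(y^n-C^np^n)\otimes p^n}{\|p^n\|^2},\qquad p^n=u^{n+1}-u^n,\quad y^n=F'(u^{n+1})-F'(u^n). \tag{10}$$

We stop if $D(u^n)=0$, so that $p^n\ne0$ whenever the update is made.

Linear convergence is proved in [10, Theorem 5.1], following Sun and Han [14]. In [10, Remark 5.2], the superlinear rate is asserted in finite dimensions, and in Hilbert spaces under additional conditions as in Sachs [13]. A related Broyden-type method in infinite dimensions is analyzed by Mannel and Rund [11].

Here no additional condition is needed. All steps after the first lie in the finite dimensional space $\mathcal H_{\mathbb E}$, and so the classical argument of Broyden, Dennis and Moré [1] applies.

**Theorem 5.1** *Let Assumption 3.1 hold, take $\epsilon,\Delta$ from Theorem 4.2, and suppose that*

$$\|u^0-u^*\|\le\min\{\epsilon,\Delta/(4L)\},\qquad\|C^0-F''(u^*)\|\le\Delta/2.$$

*Then the iteration (9), (10) is well defined, with $\|C^n-F''(u^n)\|\le\Delta$ and $\|e^{n+1}\|\le\frac12\|e^n\|$ at every step. It either stops at $u^*$ or converges to $u^*$ superlinearly.*

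*Proof.* Put $B^n=C^n-F''(u^*)$. We first show by induction that

$$\|e^n\|\le\epsilon,\qquad\|B^n\|+2L\|e^n\|\le\Delta. \tag{11}$$

This holds for $n=0$. If it holds for $n$, then $\|C^n-F''(u^n)\|\le\Delta$, and Theorem 4.2 gives $\|e^{n+1}\|\le\frac12\|e^n\|$. If $D(u^n)=0$, then (9) gives $e^{n+1}=e^n$, which forces $u^n=u^*$. Otherwise, set

$$v^n=\frac{p^n}{\|p^n\|},\qquad t^n=\frac{y^n-F''(u^*)p^n}{\|p^n\|}=\int_0^1\big(F''(u^n+sp^n)-F''(u^*)\big)v^n\,ds.$$

Then $\|t^n\|\le L\|e^n\|$, and (10) becomes

$$B^{n+1}=B^n(I-v^n\otimes v^n)+t^n\otimes v^n. \tag{12}$$

Thus $\|B^{n+1}\|\le\|B^n\|+L\|e^n\|$. Together with $2L\|e^{n+1}\|\le L\|e^n\|$, this proves (11) for $n+1$.

Suppose now that the iteration does not stop. Let $b_n$ be the Hilbert–Schmidt norm of the restriction of $B^n$ to $\mathcal H_{\mathbb E}$, which is finite because $\mathbb E$ is finite. For $n\ge1$ we have $p^n=e^{n+1}-e^n\in\mathcal H_{\mathbb E}$. Evaluating (12) on an orthonormal basis of $\mathcal H_{\mathbb E}$ that contains $v^n$, we find

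$$b_{n+1}^2=b_n^2-\|B^nv^n\|^2+\|t^n\|^2.$$

Since $\sum\|t^n\|^2<\infty$, summation shows that $\|B^nv^n\|\to0$.

Finally, (4) and (9) give $P[C^np^n+F'(u^n)-F'(u^*)]=0$. As $e^{n+1}\in\mathcal H_{\mathbb A}$, this can be written as

$$F''(u^*)_{\mathbb{AA}}\,e^{n+1}=-P\big[F'(u^n)-F'(u^*)-F''(u^*)e^n+B^np^n\big].$$

By (7), Taylor's formula and $\|p^n\|\le\frac32\|e^n\|$, we conclude that

$$\frac{\|e^{n+1}\|}{\|e^n\|}\le\kappa\Big(\frac L2\|e^n\|+\frac32\|B^nv^n\|\Big)\to0.\qquad ■$$

## 6 Conclusion and future works

Under Assumption 3.1, the convergence theorem of Maass and Muoi follows, with quadratic rate, from the identity (4) and Taylor's formula. The same identity gives the quasi-Newton results of Sections 4 and 5.

All of these results are local. The radius produced by the proof depends on the number $\eta$ in Lemma 2.1, which is small when strict complementarity nearly fails. It would be useful to have conditions under which the radius is uniform over a family of discretizations. We have also used the orthonormality of $\{\varphi_k\}$ throughout and have not treated frames.
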